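\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\emb}{\trianglelefteq}
\newcommand{\nemb}{\ntrianglelefteq}
\newcommand{\vx}{{\vec x}}
\newcommand{\wh}{>_{\mathrm{whorco}}}
\newcommand{\ho}{>_{\mathrm{horco}}}

\title{Simplification Orderings with Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Kruskal's tree theorem, and Dershowitz's theorem on
simplification orderings, to one-sorted terms with binders. The signature
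and the set of free variables are finite, but binders may be nested without
bound. In our embedding, a variable whose binder is erased may stand for the
variables that occur free at the erased node. We prove that this embedding is
a well-quasi-ordering. It follows that so is every quasi-ordering that is
stable by context and has a subterm property adapted to binders. We apply
this to Blanqui's higher-order recursive computability ordering over one
base type. For every precedence and status on a finite signature of order at
most two, it well-quasi-orders the long normal terms of base type over
finitely many variables of base type. For antisymmetric precedences, this
fails as soon as one symbol has order three or more. Our tree theorem implies
Friedman's gap theorem, and is therefore not provable in
$\Pi^1_1$-$\mathrm{CA}_0$.

\medskip\noindent
{\bf Keywords:} termination, well-quasi-ordering, lambda-calculus, rewriting
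\end{abstract}

\section{Introduction}

We study the combinatorial principle behind termination orderings on terms
with bound variables. For first-order terms, this principle is Kruskal's
theorem \cite{kruskal60}. Dershowitz deduced from it that, over a finite
signature, an ordering is well-founded as soon as it is stable by context and
puts every term above its arguments \cite{dershowitz82}. This covers the
recursive path ordering (RPO) and many other orderings at once. It also gives
more than well-foundedness. These orderings have no infinite antichain, and
they remain well-founded however one extends them.

Higher-order termination took another route. Jouannaud and Rubio proved the
well-foundedness of their higher-order RPO by the computability method of
Tait and Girard \cite{jr99}. Blanqui then showed that the method generates
orderings by itself \cite{blanqui06,blanqui07}. The least fixpoint of the
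computability closure is RPO on first-order terms. On simply-typed
$\lambda$-terms it gives the higher-order recursive computability ordering
(HORCO), whose transitive closure contains the monomorphic ordering of
\cite{jr99}. The computability path ordering \cite{bjr15} rests on the same
method. Such proofs treat one ordering at a time, and say nothing about
antichains. In their survey \cite{bjr06}, Blanqui, Jouannaud and Rubio point
out that there is no counterpart of Kruskal's theorem for terms with binders,
and they question whether there can be one.

The two obvious candidates do fail. If the variable of an erased binder is
replaced by a fixed constant, there are infinite antichains
(Example~\ref{ex-antichain}). If variables are coded by de Bruijn indices,
Kruskal's theorem applies, but the resulting embedding contradicts HORCO
(Example~\ref{ex-db}).

Several related results are known. Klyuchnikov uses an embedding that
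distinguishes bound variables, and proves that it is a well-quasi-ordering on
the expressions that his supercompiler generates from a given program
\cite{klyuchnikov10}. Moser and Schett treat acyclic term graphs \cite{ms16}.
Asada and Kobayashi conjectured a tree theorem for simply-typed terms seen as
functions on trees. They proved it up to order two, and proved a variant at
order three \cite{ak17,ak18}. They require compatibility with application
modulo $\beta\eta$, which is a different problem from ours. The results
closest to ours in technique are Friedman's gap theorem \cite{simpson85} and
its extension to ordinal labels by K\v{r}\'{\i}\v{z} \cite{kriz89}.

In this paper, we read the missing embedding off Blanqui's fixpoint. The part
of HORCO that does not depend on the precedence can erase a binder and turn
each occurrence of its variable into any variable that occurs free at the
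erased node. We take this as a definition. For one-sorted terms over a finite
signature and a finite set of free variables, we prove the following.

\begin{itemize}
\item[--] The embedding is a well-quasi-ordering
(Theorem~\ref{thm-kruskal}).
\item[--] So is every quasi-ordering $\ge$ that is stable by context and
satisfies the following subterm property: if
$t=f(\ldots,\lambda\vx\,u,\ldots)$, then $t\ge u\{\vx\mapsto b\}$ for some
term $b$ containing the free variables of $t$ (Theorem~\ref{thm-simp}).
Without binders, this is Dershowitz's theorem.
\item[--] Over one base type and symbols of order at most two, the reflexive
and transitive closure of HORCO is such a quasi-ordering
(Theorem~\ref{thm-horco}). With a symbol of higher order and an antisymmetric
precedence, it has an infinite antichain (Theorem~\ref{thm-three}).
\end{itemize}

\noindent
Finally, we show that the first result implies the gap theorem
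(Theorem~\ref{thm-gap}). So it cannot be obtained from Kruskal's theorem by
an elementary coding.

\section{First-order case}

We first recall the situation without binders, and explain what has to
change.

A quasi-ordering $\ge$ is a {\em well-quasi-ordering} (wqo) if every infinite
sequence $(t_i)$ has indices $i<j$ with $t_j\ge t_i$. A wqo has no infinite
antichain, and its strict part is well-founded. Each of its upward closed
sets is generated by finitely many elements. Every quasi-ordering containing
a wqo is a wqo.

The homeomorphic embedding is the smallest quasi-ordering on first-order
terms that is stable by context and has $f(t_1,\ldots,t_n)\ge t_k$ for all
$k$. Kruskal's theorem says that it is a wqo when there are finitely many
symbols and variables. Nash-Williams' proof \cite{nw63} builds a
counterexample sequence term by term, each term being as small as possible.
The arguments of these terms then give a smaller counterexample.

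With binders, passing to an argument frees new variables. The argument must
therefore handle sequences with infinitely many free variables, and distinct
variables form an antichain. We shall remove this antichain by letting
variables stand for other variables. But a variable that has just been freed
may only do so if the term it comes from mentions suitable variables, and this
property is not inherited by subterms. The frames of
Section~\ref{sec-frames} serve to maintain it.

\section{Preliminaries to the case with binders}

\subsection{Terms}

Let $\cF$ be a finite set of symbols. Each symbol has an {\em arity}, which
is a sequence $(m_1,\ldots,m_n)$ of natural numbers. Terms are given by
\[
t ::= x \mid f(\lambda\vx_1\,t_1,\ldots,\lambda\vx_n\,t_n),
\]
where $x$ belongs to a set $\cX$ of variables and $\vx_k$ is a sequence of
$m_k$ distinct variables, which are bound in $t_k$. We omit $\lambda\vx_k$ if
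$m_k=0$, and we identify terms that differ only in the names of bound
variables. For instance, untyped $\lambda$-terms are obtained with one symbol
of arity $(0,0)$ and one of arity $(1)$.

The names of variables play no role in our results. For the proof, it is
convenient to let $\cX$ be the set of countable ordinals. Thus $\cX$ is
well-ordered, and every countable set of variables has infinitely many strict
upper bounds.

We write $\FV(t)$ for the set of free variables of $t$, $|t|$ for its number
of nodes, and $\cT(V)$ for the set of terms $t$ with $\FV(t)\subseteq V$. The
term $u\{\vx\mapsto b\}$ is obtained by substituting the same term $b$ for
all the variables $\vx$, avoiding capture. A relation $\ge$ is {\em stable by
context} if $u\ge u'$ implies
$f(\ldots,\lambda\vx\,u,\ldots)\ge f(\ldots,\lambda\vx\,u',\ldots)$.

\begin{definition}[Free subterm]
Every term is a {\em free subterm} of itself. If
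$t=f(\ldots,\lambda\vx\,u,\ldots)$ and $w$ is a free subterm of $u$ in which
no variable of $\vx$ is free, then $w$ is a free subterm of $t$, called
{\em proper}.
\end{definition}

A term has finitely many free subterms, and the relation is transitive.

\subsection{Embedding}

A {\em variable map} $\rho$ assigns a countable set $\rho(x)$ of variables to
each variable $x$. These are the variables for which $x$ may stand. Let
\[
\rho(t)=\bigcup_{x\in\FV(t)}\rho(x).
\]
The map $\rho[\vx]$ sends each $x$ in $\vx$ to $\{x\}$, and the map
$\rho[\vx:=A]$ sends each $x$ in $\vx$ to the set $A$. Both agree with $\rho$
elsewhere.

\begin{figure}[ht]
\centering
\caption{Embedding with binders\label{fig-emb}}\medskip
\fbox{\begin{minipage}{11cm}\centering\medskip
(leaf)\quad $\dfrac{y\in\rho(x)}{y\emb_\rho x}$\\[3mm]
(keep)\quad
$\dfrac{s_k\emb_{\rho[\vx_k]}t_k\quad\mbox{for all }k}
{f(\lambda\vx_1\,s_1,\ldots,\lambda\vx_n\,s_n)\emb_\rho
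 f(\lambda\vx_1\,t_1,\ldots,\lambda\vx_n\,t_n)}$\\[3mm]
(erase)\quad
$\dfrac{t=f(\ldots,\lambda\vx\,u,\ldots)\qquad s\emb_{\rho[\vx:=\rho(t)]}u}
{s\emb_\rho t}$\medskip
\end{minipage}}
\end{figure}

\begin{definition}[Embedding]
The relations $\emb_\rho$ are generated by the rules of
Figure~\ref{fig-emb}. In a rule with conclusion $s\emb_\rho t$, the displayed
bound variables must be {\em fresh}, that is, outside
$\FV(s)\cup\FV(t)\cup\rho(t)$. We write $s\emb t$ if $s\emb_\rho t$ for the
map $\rho(x)=\{x\}$.
\end{definition}

The validity of $s\emb_\rho t$ depends only on the restriction of $\rho$ to
$\FV(t)$, and it is invariant under permutations of the variables. Hence any
fresh variables may be used in a derivation. On first-order terms, $\emb$ is
the homeomorphic embedding.

\begin{example}
We have $a(y)\emb l(\lambda z\,c(y,a(z)))$. Indeed, $y$ is free at the erased
node $l$, so $z$ may stand for $y$. On the other hand,
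$a(y)\nemb c(y,l(\lambda z\,a(z)))$.
\end{example}

\subsection{Embedding properties}

\begin{lemma}\label{lem-basic}\leavevmode
\begin{enumerate}
\item[(1)] If $x\in\rho(x)$ for all $x\in\FV(t)$, then $t\emb_\rho t$.
\item[(2)] If $s\emb_\rho t$, then $\FV(s)\subseteq\rho(t)$.
\item[(3)] If $s\emb_\rho t$ and $\rho(x)\cap\FV(s)\subseteq\rho'(x)$ for all
$x\in\FV(t)$, then $s\emb_{\rho'}t$.
\item[(4)] If $s\emb_\rho w$ and $w$ is a free subterm of $t$, then
$s\emb_\rho t$.
\item[(5)] Let $t=f(\ldots,\lambda\vx\,u,\ldots)$ with $\vx$ outside
$\FV(s)\cup\FV(t)\cup\rho(t)$. If $s\emb_\rho u$ and
$\rho(x)\cap\FV(s)\subseteq\rho(t)$ for all $x$ in $\vx$, then
$s\emb_\rho t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (1) to (4) are proved by induction on $|t|$.

For (1), use (leaf) and (keep). For (2), note that
$\rho[\vx_k](t_k)\subseteq\rho(t)\cup\vx_k$ in (keep), and that
$\rho[\vx:=\rho(t)](u)\subseteq\rho(t)$ in (erase).

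For (3), take the bound variables fresh for both maps. The hypothesis passes
to the premises of (keep) because, for $x\in\FV(t)$, the set $\rho(x)$ avoids
$\vx_k$, so that $\rho(x)\cap\FV(s_k)\subseteq\FV(s)$. It passes to the
premise of (erase) because $\rho(t)\cap\FV(s)\subseteq\rho'(t)$.

For (4), let $t=f(\ldots,\lambda\vx\,u,\ldots)$ with $\vx$ fresh, and let $w$
be a free subterm of $u$ in which $\vx$ is not free. The map
$\rho'=\rho[\vx:=\rho(t)]$ agrees with $\rho$ on $\FV(w)$. So
$s\emb_{\rho'}w$, hence $s\emb_{\rho'}u$ by induction, and (erase) applies.

In (5), we get $s\emb_{\rho[\vx:=\rho(t)]}u$ from (3), and (erase) applies.
\end{proof}

\begin{lemma}
The relation $\emb$ is a decidable partial ordering.
\end{lemma}

\begin{proof}
The right-hand sides of the premises of a rule are smaller than that of its
conclusion, and only finite sets $\rho(x)$ arise. So $\emb$ is decidable. It
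is reflexive by Lemma~\ref{lem-basic}(1). If $s\emb t$, then $|s|\le|t|$. If
moreover $|s|=|t|$, then (erase) is not used, and $s=t$. So $\emb$ is
antisymmetric.

For transitivity, define the composite $\tau$ of $\rho$ and $\sigma$ by
$\tau(x)=\bigcup_{y\in\sigma(x)}\rho(y)$. We show by induction on $|t|$ that
$r\emb_\rho s\emb_\sigma t$ implies $r\emb_\tau t$. Bound variables are taken
fresh for all three judgments. Consider the last rule for $s\emb_\sigma t$.
\begin{itemize}
\item[--] (leaf) Then $r$ and $s$ are variables, and $r\in\tau(t)$.
\item[--] (erase) The composite of $\rho$ and $\sigma[\vx:=\sigma(t)]$ is
$\tau[\vx:=\tau(t)]$. We conclude by induction and (erase).
\item[--] (keep) If $r\emb_\rho s$ also ends with (keep), induction gives
$r_k\emb_{\tau[\vx_k]}t_k$ for all $k$, and (keep) applies. If it ends with
(erase) on the $k$-th argument, induction gives
$r\emb_{\tau[\vx_k:=\rho(s)]}t_k$. By Lemma~\ref{lem-basic}(2),
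$\rho(s)\subseteq\tau(t)$. We conclude by Lemma~\ref{lem-basic}(3) and
(erase).\qedhere
\end{itemize}
\end{proof}

\section{Case with binders}

We prove a statement about sequences with arbitrary free variables, of which
the tree theorem is a special case. As in the proofs of the gap theorems
\cite{simpson85,kriz89}, Nash-Williams' argument is applied repeatedly. We
always name an inner variable by a larger ordinal than the outer ones. The
same convention appears in ordinal notations when collapsing functions are
read as binders \cite{towsner25}.

\subsection{Bad sequences}

For a set $\Gamma$ of variables, let
\[
\rho_\Gamma(x)=
\begin{cases}
\{x\} & \mbox{if } x\in\Gamma,\\
\{y\mid y\le x\} & \mbox{otherwise.}
\end{cases}
\]
We write $\emb_\Gamma$ for $\emb_{\rho_\Gamma}$.

\begin{definition}[Bad sequence]
An infinite sequence of terms $(t_i)$ is {\em bad} if, for every $i$, there
is a finite set $\Gamma_i$ such that $t_i\nemb_{\Gamma_i}t_j$ for all $j>i$.
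We call $\Gamma_i$ a {\em witness} for $t_i$.
\end{definition}

An infinite subsequence of a bad sequence is bad. By
Lemma~\ref{lem-basic}(1), the terms of a bad sequence are pairwise distinct.

\begin{lemma}\label{lem-var}
There is no bad sequence of variables.
\end{lemma}

\begin{proof}
Since $\cX$ is well-ordered, such a sequence would have a strictly increasing
subsequence $(y_i)$. As $\Gamma_0$ is finite, $y_j\notin\Gamma_0$ for some
$j>0$. Then $y_0\in\rho_{\Gamma_0}(y_j)$, so $y_0\emb_{\Gamma_0}y_j$.
\end{proof}

\begin{definition}[Body]
Let $\alpha\in\cX$. A term $u$ is an {\em $\alpha$-body} of $t$ if
$t=f(\ldots,\lambda\vx\,u,\ldots)$ for some variables $\vx$ that are greater
than $\alpha$ and than all the free variables of $t$.
\end{definition}

If $\beta\ge\alpha$, every $\beta$-body is an $\alpha$-body. Note also that
the variables $\vx$ lie outside $\rho_\Gamma(t)$, whatever $\Gamma$ is.

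\begin{lemma}\label{lem-body}
Let $(t_i)$ be a bad sequence whose free variables are all $\le\beta$. Then
there is a bad sequence $(u_j)_{j\in J}$, with $J\subseteq\mathbb{N}$
infinite, in which each $u_j$ is a $\beta$-body of $t_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-var} and the finiteness of $\cF$, we may assume that all
the terms have the same head symbol. Write
$t_i=f(\lambda\vx_1\,t_{i,1},\ldots,\lambda\vx_n\,t_{i,n})$, where the
$\vx_k$ are greater than $\beta$ and do not depend on $i$. Let $\Delta_i$
consist of a witness $\Gamma_i$ and all the $\vx_k$. The maps
$\rho_{\Delta_i}$ and $\rho_{\Gamma_i}[\vx_k]$ agree on $\FV(t_{j,k})$. Hence,
for $i<j$, there is a $k$ with $t_{i,k}\nemb_{\Delta_i}t_{j,k}$, since
otherwise (keep) would give $t_i\emb_{\Gamma_i}t_j$. By Ramsey's theorem, the
same $k$ works for all pairs from some infinite set $J$. Take $u_j=t_{j,k}$.
\end{proof}

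\begin{definition}[Reduced sequence]
A bad sequence $(t_i)$ is {\em reduced} if:
\begin{enumerate}
\item[(R1)] the set of all proper free subterms of the $t_i$ contains no bad
sequence;
\item[(R2)] $t_0$ has a witness $\Gamma$ such that
$\FV(t_0)\subseteq\rho_\Gamma(t_j)$ for all $j>0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem-reduced}
For every bad sequence $(u_j)$, there are a reduced sequence $(w_m)$ and
indices $j_0<j_1<\cdots$ such that $w_m$ is a free subterm of $u_{j_m}$.
\end{lemma}

\begin{proof}
Let $U$ be the set of free subterms of the $u_j$. Choose pairs
$(t_i,\Gamma_i)$ successively, with $|t_i|$ as small as possible, so that
$(t_0,\Gamma_0),\ldots,(t_i,\Gamma_i)$ is the beginning of a bad sequence in
$U$ together with its witnesses. The sequence $(t_i)$ is bad, with witnesses
$\Gamma_i$.

It satisfies (R1). Otherwise, let $(v_m)$ be bad, where $v_m$ is a proper
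free subterm of $t_{n_m}$. After dropping finitely many terms, we have
$n_0\le n_m$ for all $m$. For $i<n_0$, Lemma~\ref{lem-basic}(4) gives
$t_i\nemb_{\Gamma_i}v_m$. So $t_0,\ldots,t_{n_0-1},v_0,v_1,\ldots$ is a bad
sequence in $U$, with the same first $n_0$ witnesses. This contradicts the
choice of $t_{n_0}$.

Condition (R1) passes to subsequences. The $t_i$ are distinct and each $u_j$
has finitely many free subterms. So, after passing to a subsequence, the
$t_i$ are free subterms of terms $u_j$ with strictly increasing indices.

By Ramsey's theorem, we may further assume that the inclusion
$\FV(t_i)\subseteq\rho_{\Gamma_i}(t_j)$ holds either for all $i<j$ or for
none. In the first case, (R2) holds and we are done. In the second case, as
$\FV(t_0)$ is finite, some $y_0\in\FV(t_0)$ lies outside
$\rho_{\Gamma_0}(t_j)$ for infinitely many $j$. Keep only these later terms,
and repeat with the next term. We obtain a subsequence and variables
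$y_i\in\FV(t_i)$ with $y_i\notin\rho_{\Gamma_i}(y_j)$ for $i<j$. This
contradicts Lemma~\ref{lem-var}.
\end{proof}

\subsection{Frames}\label{sec-frames}

In Nash-Williams' argument, the terms already chosen determine a set of terms
that may still be used. A frame is such a set, with the closure properties
that we need.

\begin{definition}[Frame]
A {\em frame} is a pair $(\alpha,K)$, where $\alpha\in\cX$ and $K$ is a set
of terms, such that:
\begin{enumerate}
\item[(F1)] $K$ contains a bad sequence;
\item[(F2)] $K$ is closed under free subterms;
\item[(F3)] if $t$ occurs in a bad sequence contained in $K$, then every
$\alpha$-body of $t$ is in $K$.
\end{enumerate}
A term $d\in K$ is {\em avoidable in $K$} if there are a frame $(\beta,L)$
with $L\subseteq K$ and a finite set $\Gamma$ such that $d\nemb_\Gamma t$ for
all $t\in L$.
\end{definition}

\begin{lemma}\label{lem-frame}
Let $(\alpha,K)$ be a frame and $(t_i)$ a reduced sequence in $K$. Then $t_0$
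is avoidable in $K$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be given by (R2), and let $P$ be the set of proper free subterms
of the $t_i$. Let $\beta$ be an upper bound of $\alpha$, of $\Gamma$ and of
all the $\FV(t_i)$. Call a term {\em low} if all its free variables are
$\le\beta$. Call a set $L\subseteq K$ {\em admissible} if it satisfies (F1),
(F2) and:
\begin{enumerate}
\item[($*$)] if $t\in L$ is not low and $u\in K$ is a $\beta$-body of $t$,
then $u\in L$.
\end{enumerate}

\smallskip\noindent{\em Step 1: an admissible set that avoids $t_0$.} Let
\[
L_0=\{t\in K\mid t_0\nemb_\Gamma t
\mbox{ and every low free subterm of $t$ is in $P$}\}.
\]
This set satisfies (F2) by Lemma~\ref{lem-basic}(4). For any term $t$ and any
$\beta$-body $u$ of $t$, we have two facts.
\begin{enumerate}
\item[(a)] Every low free subterm of $u$ is a proper free subterm of $t$,
since the freed variables are greater than $\beta$.
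\item[(b)] If $\FV(t_0)\subseteq\rho_\Gamma(t)$ and $t_0\nemb_\Gamma t$, then
$t_0\nemb_\Gamma u$, by Lemma~\ref{lem-basic}(5).
\end{enumerate}
If $t$ is not low, it has a free variable $z>\beta$. Then $z\notin\Gamma$,
and $\FV(t_0)\subseteq\rho_\Gamma(z)\subseteq\rho_\Gamma(t)$. So (a) and (b)
give ($*$) for $L_0$.

For (F1), apply Lemma~\ref{lem-body} to $t_1,t_2,\ldots$ We get a bad sequence
of $\beta$-bodies $u_j$ of terms $t_j$ with $j>0$. They belong to $K$ by
(F3). Their low free subterms are in $P$ by (a). Finally,
$t_0\nemb_\Gamma u_j$ by (R2) and (b). So they belong to $L_0$, and $L_0$ is
admissible.

\smallskip\noindent{\em Step 2: removing low terms from bad sequences.}
Let $H=\{x\mid x>\beta\}$. Suppose that $L_m\subseteq L_0$ is admissible, and
that a low term $w_m$ occurs in some bad sequence contained in $L_m$, with
witness $\Delta_m$. Let
\[
L_{m+1}=\{t\in L_m\mid w_m\nemb_{\Delta_m\cup H}t\}.
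\]
We check that $L_{m+1}$ is admissible.
\begin{itemize}
\item[--] (F1) We have
$\rho_{\Delta_m\cup H}(x)\subseteq\rho_{\Delta_m}(x)$ for all $x$. By
Lemma~\ref{lem-basic}(3), $L_{m+1}$ contains the part of the bad sequence
that follows $w_m$.
\item[--] (F2) This follows from Lemma~\ref{lem-basic}(4).
\item[--] ($*$) If $x>\beta$, then $\rho_{\Delta_m\cup H}(x)=\{x\}$ is
disjoint from $\FV(w_m)$. So Lemma~\ref{lem-basic}(5) applies to every
$\beta$-body.
\end{itemize}

This construction cannot go on forever. Indeed, each $w_m$ is a low term of
$L_0$, so it belongs to $P$. For $m<m'$, we have $w_{m'}\in L_{m+1}$. Since
$w_{m'}$ is low, the maps $\rho_{\Delta_m\cup H}$ and $\rho_{\Delta_m}$ agree
on its free variables, and so $w_m\nemb_{\Delta_m}w_{m'}$. An infinite
sequence $(w_m)$ would thus be a bad sequence in $P$, against (R1).

We therefore reach an admissible set $L\subseteq L_0$ in which no bad sequence
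has a low term. Let $t$ occur in a bad sequence contained in $L$. Its
$\beta$-bodies are in $K$ by (F3) for $(\alpha,K)$, hence in $L$ by ($*$). So
$(\beta,L)$ is a frame, and $t_0\nemb_\Gamma t$ for all $t\in L$.
\end{proof}

\begin{lemma}\label{lem-nobad}
There is no bad sequence.
\end{lemma}

\begin{proof}
Suppose there is one. Then $\alpha_0=0$ and the set $K_0$ of all terms form a
frame. By (F1), (F2) and Lemmas~\ref{lem-reduced} and~\ref{lem-frame}, every
frame has an avoidable term. Given a frame $(\alpha_k,K_k)$, choose a term
$d_k$ of least size among those avoidable in $K_k$. Then choose a frame
$(\alpha_{k+1},K_{k+1})$ with $K_{k+1}\subseteq K_k$, and a finite set
$\Gamma_k$, such that $d_k\nemb_{\Gamma_k}t$ for all $t\in K_{k+1}$.

If $l>k$, then $d_l\in K_l\subseteq K_{k+1}$. So the sequence $(d_k)$ is bad.
Let $\beta$ be an upper bound of all the $\alpha_k$ and all the $\FV(d_k)$.
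Lemma~\ref{lem-body} gives a bad sequence $(u_j)_{j\in J}$ in which $u_j$ is
a $\beta$-body of $d_j$. Since $d_j,d_{j+1},\ldots$ is a bad sequence in
$K_j$, we have $u_j\in K_j$ by (F3).

Now Lemma~\ref{lem-reduced} gives a reduced sequence $(w_m)$, where $w_m$ is
a free subterm of $u_{j_m}$ and $j_0<j_1<\cdots$. By (F2),
$w_m\in K_{j_m}\subseteq K_{j_0}$. By Lemma~\ref{lem-frame}, $w_0$ is
avoidable in $K_{j_0}$. But $|w_0|\le|u_{j_0}|<|d_{j_0}|$, which contradicts
the choice of $d_{j_0}$.
\end{proof}

\begin{theorem}[Tree theorem with binders]\label{thm-kruskal}
For every finite signature and every finite set $V$ of variables, $\emb$ is a
wqo on $\cT(V)$.
\end{theorem}

\begin{proof}
On $\cT(V)$, the relations $\emb$ and $\emb_V$ coincide. A sequence in
$\cT(V)$ with $t_i\nemb t_j$ for all $i<j$ would thus be bad, with $V$ as a
witness for every term. This contradicts Lemma~\ref{lem-nobad}.
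\end{proof}

In particular, consider $\lambda$-terms over finitely many constants, typed
or not, and code them as untyped terms. If a reduction relation creates no
free variables, then every infinite reduction sequence has $t_i\emb t_j$ for
some $i<j$.

\subsection{Simplification orderings}

\begin{definition}[Simplification quasi-ordering]
A quasi-ordering $\ge$ on terms has the {\em subterm property} if, for every
term $t$ and every argument $\lambda\vx\,u$ of $t$, there is a term $b$ such
that
\[
\FV(t)\subseteq\FV(b)\qquad\mbox{and}\qquad t\ge u\{\vx\mapsto b\}.
\]
It is a {\em simplification quasi-ordering} if it is also stable by context.
\end{definition}

When $\vx$ is empty, the condition is just $t\ge u$. Stability by
substitution is not required.

\begin{theorem}\label{thm-simp}
Every simplification quasi-ordering $\ge$ contains the embedding: $s\emb t$
implies $t\ge s$. Hence, over a finite signature, it is a wqo on $\cT(V)$ for
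every finite $V$.
\end{theorem}

\begin{proof}
We first show that $t\ge y$ for all $y\in\FV(t)$, by induction on the depth
of a free occurrence of $y$. If the depth is $0$, then $t=y$. Otherwise, the
occurrence lies in an argument $\lambda\vx\,u$, and
$t\ge u\{\vx\mapsto b\}$ for some $b$. In this last term, $y$ occurs free at a
smaller depth.

Next, let $s\emb_\rho t$, and let $\theta$ be a substitution with
$\rho(x)\subseteq\FV(x\theta)$ for all $x\in\FV(t)$. We show that
$t\theta\ge s$, by induction on $|t|$. Bound variables are taken outside the
domain of $\theta$ and outside $\FV(t\theta)$.
\begin{itemize}
\item[--] (leaf) The variable $s$ is free in $t\theta$, so $t\theta\ge s$.
\item[--] (keep) By induction, $t_k\theta\ge s_k$ for all $k$. We conclude by
stability by context and transitivity.
\item[--] (erase) The subterm property gives $b$ with
$\FV(t\theta)\subseteq\FV(b)$ and $t\theta\ge u\theta'$, where $\theta'$
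extends $\theta$ by $\vx\mapsto b$. Since
$\rho(t)\subseteq\FV(t\theta)\subseteq\FV(b)$, the induction hypothesis
applies to $\rho[\vx:=\rho(t)]$ and $\theta'$. So $u\theta'\ge s$.
\end{itemize}
Taking the identity for $\theta$ gives the first claim. The second one follows
from Theorem~\ref{thm-kruskal}.
\end{proof}

\begin{corollary}
Over a finite signature, a relation on terms terminates if it creates no free
variables and is contained in the strict part of a simplification
quasi-ordering.
\end{corollary}

\begin{example}[$\lambda$-calculus]
Fix a closed $\lambda$-term $I$. Consider a quasi-ordering on untyped
$\lambda$-terms that is stable by context and satisfies
\[
MN\ge M,\qquad MN\ge N,\qquad
\lambda x\,M\ge M\{x\mapsto M\{x\mapsto I\}\}.
\]
It has the subterm property, with $b=M\{x\mapsto I\}$ for abstractions. So it
is a wqo on closed terms.
\end{example}

The body is used twice in this example. The next one shows that a single
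substitution by a constant is not enough in general, so that the condition
$\FV(t)\subseteq\FV(b)$ cannot be dropped.

\begin{example}[An antichain]\label{ex-antichain}
Take a binder $l$ of arity $(1)$, a binary symbol $c$, unary symbols $a$ and
$e$, and a constant $\bot$. Let $\to$ be the closure by context of
$f(\ldots,\lambda\vx\,u,\ldots)\to u\{\vx\mapsto\bot\}$, for all $f$. For
$n\ge2$, let $t_n=l(\lambda x_1\,c(a(x_1),u_2))$, where
\[
u_k=l(\lambda x_k\,c(x_{k-1},u_{k+1}))\quad(2\le k\le n),\qquad
u_{n+1}=e(x_n).
\]
Suppose that $t_m\to^*t_n$. A step only deletes nodes and replaces variables
by $\bot$. The nodes $a$ and $e$ must remain, applied to variables, so the
binders of $x_1$ and $x_m$ remain. In $t_n$, each bound variable but the last
occurs below the next binder. In $t_m$, the variable $x_i$ occurs below the
binder of $x_j$, for $j>i$, only if $j=i+1$. So the remaining binders are
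consecutive. Hence they all remain, and $m=n$.
\end{example}

Theorem~\ref{thm-simp} also applies to orderings defined by an
interpretation. The following example is in the spirit of Ehrenfeucht's use
of Kruskal's theorem \cite{ehrenfeucht73}.

\begin{example}[Iteration]
Interpret $1$, $+$ and $\times$ on the positive integers. Add a symbol
$\mathit{it}$ of arity $(0,1)$, and let $\mathit{it}(a,\lambda x\,u)$ denote
$a+F^{a+1}(a)$, where $F$ is the function $x\mapsto u$. By induction, every
term is monotone in its free variables and is at least as large as each of
them. In particular, $F$ is constant if $x\notin\FV(u)$, and $F(z)\ge z$
otherwise. It follows that pointwise comparison is stable by context. It has
the subterm property: if $x\in\FV(u)$, take $b=u\{x\mapsto a\}$ and use
$F^{a+1}(a)\ge F(F(a))$; the other cases are immediate. So the functions of
$k$ variables definable in this way are well-quasi-ordered by pointwise
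comparison, for every $k$.
\end{example}

\section{Comparison with HORCO}

We recall the ordering of \cite{blanqui06} for a single base type $o$. It is
defined on simply-typed $\lambda$-terms with curried symbols. The order of
$o$ is $0$, and that of $T_1\Rightarrow\cdots\Rightarrow T_n\Rightarrow o$ is
one more than the largest order of a $T_k$. The signature $\cF$ carries a
quasi-ordering $\ge_\cF$, the {\em precedence}, with strict part $>_\cF$ and
equivalence $\simeq_\cF$. Each equivalence class has a {\em status},
lexicographic or multiset.

For a set $R$ of rules, let $\to_{\beta R}$ be the union of
$\beta$-reduction and rewriting with $R$. Figure~\ref{fig-cc} defines the
computability closure $C=\CC_R^f(\vec t)$, together with an auxiliary
relation $\rhd$. All terms are well typed. With one base type, the accessible
arguments of \cite{blanqui06} are those of type $o$. In (call), we take
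$g\vec u$ to be fully applied.

\begin{figure}[ht]
\centering
\caption{The closure $C=\CC_R^f(\vec t)$ of \cite{blanqui06}, for one base
type\label{fig-cc}}\medskip
\fbox{\begin{tabular}{rl}
(arg) & $t_i\in C$\\
(decomp) & if $g\vec u\in C$ and $u_i:o$, then $u_i\in C$\\
(prec) & if $f>_\cF g$, then $g\in C$\\
(call) & if $f\simeq_\cF g$, $\vec u\in C$ and
 $\vec t\ ({\to_{\beta R}^+}\cup{\rhd})_{\mathrm{stat}_f}\ \vec u$,
 then $g\vec u\in C$\\
(red) & if $u\in C$ and $u\to_{\beta R}^+v$, then $v\in C$\\
(app) & if $u,v\in C$, then $uv\in C$\\
(var) & if $x\notin\FV(\vec t)$, then $x\in C$\\
(lam) & if $u\in C$ and $x\notin\FV(\vec t)$, then $\lambda x\,u\in C$\\[2mm]
($\rhd$base) & if $g\vec a:o$ and $a_i:o$, then $g\vec a\rhd a_i$\\
($\rhd$lam) & if $a\rhd bx$ and $x\notin\FV(b)\cup\FV(\vec t)$,
 then $\lambda x\,a\rhd b$\\
($\rhd$red) & if $a\rhd b\to_{\beta R}^+c$, then $a\rhd c$\\
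($\rhd$trans) & if $a\rhd b\rhd c$, then $a\rhd c$
\end{tabular}}
\end{figure}

Let $\CR(R)$ consist of the pairs $(f\vec t,u)$ of terms of equal type with
$u\in\CC_R^f(\vec t)$ and $\FV(u)\subseteq\FV(\vec t)$. Then $\wh$ is the
least fixpoint of $\CR$, and $\ho$ is its closure by context. From now on,
$R$ is $\wh$.

For a set $V$ of variables of type $o$, let $\mathcal{N}(V)$ be the set of
$\eta$-long $\beta$-normal terms of type $o$ with free variables in $V$.
Suppose that every symbol has order at most two. Give a symbol the arity
$(m_1,\ldots,m_n)$ if its $k$-th argument is a function of $m_k$ arguments.
Then $\mathcal{N}(V)$ is exactly $\cT(V)$. We call these terms
{\em second-order}.

\begin{theorem}\label{thm-horco}
Let $\cF$ be a finite signature of order at most two over one base type. For
every precedence and status, the restriction of $\ho^*$ to second-order terms
is a simplification quasi-ordering. Hence it contains the embedding, and it is
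a wqo on $\mathcal{N}(V)$ for every finite $V$.
\end{theorem}

\begin{proof}
Stability by context holds by definition. Let $t=f\vec t$ be a second-order
term with closure $C$, and let $t_k=\lambda\vx\,u$ with $\vx$ outside
$\FV(t)$. By (arg), (app) and (red):
\begin{equation}\label{eq-inst}
\mbox{if } v\in C \mbox{ has type } o,\mbox{ then } u\{\vx\mapsto v\}\in C.
\end{equation}
In the same way, using (var), we have $u\in C$.

We first show that $t\wh y$ for all $y\in\FV(t)$, by induction on $|t|$.
Choose $k$ with $y\in\FV(t_k)$. Either $u=y$, or $u\wh y$ by induction. Since
$u\in C$, we get $y\in C$, by (red) in the second case. So $t\wh y$.

We now prove the subterm property for an arbitrary argument $t_k$.
\begin{itemize}
\item[--] If no variable of $\vx$ is free in $u$, then $t\wh u$. Take $b=t$.
\item[--] If $u$ is one of the variables $\vx$, then $u\{\vx\mapsto t\}=t$.
Take $b=t$ again.
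\item[--] Otherwise, $u$ is not a variable, and some $x$ in $\vx$ is free in
$u$. Then $u\wh x$, so $t_k\to_{\beta R}\lambda\vx\,x$. By (red),
$\lambda\vx\,x\in C$. Reducing one argument is a decrease for every status.
So, by (call),
\[
a=f\,t_1\cdots t_{k-1}\,(\lambda\vx\,x)\,t_{k+1}\cdots t_n\in C.
\]
Let $b=u\{\vx\mapsto a\}$. This second-order term contains the free variables
of $t_k$. Since $x$ is free in $u$, it also contains those of the other
arguments. So $\FV(b)=\FV(t)$. Using (\ref{eq-inst}) twice, we get $b\in C$
and $u\{\vx\mapsto b\}\in C$. Hence $t\wh u\{\vx\mapsto b\}$.
\end{itemize}
We conclude by Theorem~\ref{thm-simp}.
\end{proof}

The proof uses the ordering inside (red) and (call), which is what the
fixpoint provides. It never uses (prec). The theorem has consequences that
well-foundedness alone does not give.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm-horco}, and let $V$ be finite.
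\begin{enumerate}
\item[(1)] Every strict ordering on $\mathcal{N}(V)$ that contains the
restriction of $\ho^+$ is well-founded.
\item[(2)] For each fixed $s$, the set $\{t\in\mathcal{N}(V)\mid t\ho^*s\}$
is decidable in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the reflexive closure of the ordering contains a wqo. The set in (2)
is upward closed for $\emb$. By Theorem~\ref{thm-kruskal}, it is generated by
finitely many terms $r$. A derivation of $r\emb t$ is determined by the $|r|$
nodes of $t$ at which (leaf) or (keep) is applied. So there are at most
$|t|^{|r|}$ candidates, and each is checked in polynomial time.
\end{proof}

Item (2) is not uniform: the proof does not compute the generators from $s$.

The next example shows that $\emb$ cannot be replaced by the first-order
embedding of de Bruijn terms.

\begin{example}[De Bruijn indices]\label{ex-db}
Let $l:(o\Rightarrow o)\Rightarrow o$ and $k:o\Rightarrow o$, with
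$k>_\cF l$. Let $i=l(\lambda x\,x)$, $s=l(\lambda y\,k(y))$ and
$t=l(\lambda y\,k(i))$. The de Bruijn form $l(k(0))$ of $s$ is
homeomorphically embedded in the de Bruijn form $l(k(l(0)))$ of $t$. But HORCO
compares these terms in the other direction. The last case of the proof of
Theorem~\ref{thm-horco} gives $s\wh k(k(i))$, and (arg), (lam), (prec) and
(app) give $k(k(i))\wh t$.
\end{example}

We now show that the bound on the order is exact.

\begin{theorem}\label{thm-three}
Assume that the precedence is antisymmetric and that some symbol has order at
least three. Then, for any variable $y:o$, the set $\mathcal{N}(\{y\})$
contains an infinite antichain for $({\to_\beta}\cup{\ho})^*$.
\end{theorem}

\begin{proof}
Say that a pair of terms $(s,s')$ is {\em bounded} if each symbol of $s'$ is
$\le_\cF$ some symbol of $s$. If all the rules of a set $S$ are bounded, so
are all $\to_{\beta S}$-steps. Then, by induction on the closure, so are all
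the rules of $\CR(S)$. Hence the least fixpoint $R$ consists of bounded
rules, and all $\to_{\beta R}$-steps are bounded.

Let $g$ have order at least three. For $v:o$, write $[v]$ for the constant
function $\lambda\vec w\,v$ of whichever type is required. Some argument of
$g$ takes parameters $\vec z$ one of which, say $z$, has an arrow type. Let
\[
v_0=y,\qquad v_{n+1}=z\,[v_n]\cdots[v_n],\qquad
t_n=g\,[y]\cdots[y]\,(\lambda\vec z\,v_n)\,[y]\cdots[y].
\]
The $t_n$ are distinct elements of $\mathcal{N}(\{y\})$.

A step from $t_n$ must apply an instance of a rule $g\vec l\wh r$ at the
head. The terms $\vec l$ are $\beta$-normal and contain no symbol, since this
holds for their instances. So they are irreducible. They are not the
left-hand side of a $\rhd$-pair either, because such a left-hand side contains
a symbol. Now consider (call) in $\CC_R^g(\vec l)$. The called symbol can only
be $g$, so $\vec u$ is at least as long as $\vec l$. A decrease would then
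require some $l_i$ to decrease, which is impossible. So (call) does not
apply.

By induction on the closure, every symbol of $r$ is therefore $<_\cF g$. The
same holds for the reduct of $t_n$, whose arguments contain no symbol, and
for all further reducts. None of them is a term $t_m$.
\end{proof}

\section{Comparison with the gap embedding}

An {\em $n$-tree} is a finite rooted tree with labels in $\{0,\ldots,n-1\}$.
We write $S\preceq T$ if there is an injection $h$ from $S$ to $T$ that
preserves labels and greatest common ancestors, and satisfies the following
{\em gap condition}. If $q$ is a child of $p$, then every node strictly
between $h(p)$ and $h(q)$ has a label at least that of $q$. If $q$ is the
root, then every proper ancestor of $h(q)$ has a label at least that of $q$.

Friedman's theorem states that, for all $n$, the relation $\preceq$ is a wqo
on $n$-trees. It is not provable in the subsystem $\Pi^1_1$-$\mathrm{CA}_0$
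of second-order arithmetic, which does prove Kruskal's theorem. See
\cite{simpson85}, and \cite{freund20} for this formulation.

Theorem~\ref{thm-kruskal} can be stated with countably many variables and
finite sets $\rho(x)$. So it is a sentence of second-order arithmetic.

\begin{theorem}\label{thm-gap}
Over $\mathrm{ACA}_0$, Theorem~\ref{thm-kruskal} (for all finite signatures)
implies Friedman's theorem. Hence it is not provable in
$\Pi^1_1$-$\mathrm{CA}_0$.
\end{theorem}

\begin{proof}
Fix $n\ge1$. Give each variable a {\em rank} in $\{1,\ldots,n\}$, with
infinitely many variables of each rank. Below, $v_i$ and $w_i$ have rank $i$,
and $\vec v=v_1\ldots v_n$. We code a tree $T$ with root label $l$ and
immediate subtrees $\vec T$, listed in any fixed order, as follows:
\begin{align*}
E(T;\vec v)&=f_l\bigl(v_1,\ldots,v_l,\ \lambda w_{l+1}\ldots w_n\,
 L(\vec T;v_1\ldots v_l\,w_{l+1}\ldots w_n)\bigr),\\
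L(T_1\vec T;\vec v)&=\mathit{cons}\bigl(v_n,E(T_1;\vec v),
 L(\vec T;\vec v)\bigr),\\
L(\varepsilon;\vec v)&=\mathit{nil}.
\end{align*}
The free variables of $E(T;\vec v)$ are $v_1,\ldots,v_l$.

Call $\rho$ {\em ranked} if, for all $x$, the set $\rho(x)$ is finite and its
elements have rank at most that of $x$. In a derivation whose right-hand side
is a code, we name bound variables according to their ranks. Then the premises
of a rule have ranked maps if its conclusion has one. This is clear for
(keep). When (erase) is applied at $f_l$, the freed variables have rank
$>l$, and they are sent to variables of rank $\le l$.

We prove three claims for all ranked $\rho$, by simultaneous induction on the
size of the right-hand side. The sequences of variables are arbitrary and are
omitted.
\begin{enumerate}
\item[(a)] If $E(S)\emb_\rho E(T)$, then $S\preceq T$.
\item[(b)] If $E(S)\emb_\rho L(\vec T)$, then $S\preceq T_j$ for some $j$.
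\item[(c)] If $L(\vec S)\emb_\rho L(\vec T)$, then there is an injection
$\pi$ with $S_i\preceq T_{\pi(i)}$ for all $i$.
\end{enumerate}
The left-hand sides are not variables, so (erase) never selects an argument
that is a variable.

For (a), let $l$ and $l'$ be the root labels of $S$ and $T$. By
Lemma~\ref{lem-basic}(2), $l\le l'$. If the last rule is (keep), then $l=l'$.
We map the root to the root, and use (c) for the subtrees. If the last rule is
(erase), then (b) gives $S\preceq T_j$ for an immediate subtree $T_j$. Since
$l\le l'$, we get $S\preceq T$.

For (b), the head symbols differ, so the last rule is (erase). We apply (a)
or (b) to its premise.

For (c), we may assume that $\vec S$ is not empty. If the last rule is
(keep), we apply (a) to the heads and (c) to the tails. Suppose that it is
(erase). The term $L(\vec S)$ has a free variable of rank $n$, whereas
$\rho(E(T_1))$ contains none. By Lemma~\ref{lem-basic}(2), the selected
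argument is the tail, and we apply (c).

Given a sequence $(T_i)$ of $n$-trees, Theorem~\ref{thm-kruskal} yields $i<j$
with $E(T_i;\vec v)\emb E(T_j;\vec v)$. By (a), $T_i\preceq T_j$. The coding
is computable and the induction is arithmetical, so the argument can be
carried out in $\mathrm{ACA}_0$.
\end{proof}

\section{Conclusion}

Kruskal's theorem and the theory of simplification orderings extend to
one-sorted terms with binders over a finite signature. The required subterm
property is derivable from the computability closure. So, over one base type
and up to order two, HORCO is related to our embedding as RPO is to the
homeomorphic embedding. On second-order terms, this reduces the
well-foundedness of $\ho^+$ to its irreflexivity. We have not given a proof of
irreflexivity that is independent of computability.

Two questions seem natural. First, different occurrences of an erased variable
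may stand for different variables in our embedding. We do not know whether
Theorem~\ref{thm-kruskal} remains true if they must all stand for the same
one. Second, the antichain of Theorem~\ref{thm-three} comes from the fact
that HORCO cannot remove the application of a bound variable. One may ask
whether some well-founded extension of HORCO, stable by context, is a wqo on
long normal terms at every order.

\end{document}
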